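\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\F}[1]{\|#1\|_{\mathrm F}^2}
\newcommand{\eps}{\varepsilon}

\title{Optimal Sparse Linear Auto-Encoders from $\ell_1$ Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sparse principal components are commonly computed by adding an $\ell_1$ penalty to the reconstruction error of PCA. The methods known to come within $1+\eps$ of rank-$k$ PCA on every input, using $O(k/\eps)$ variables, work differently: they select columns explicitly. This raises two questions.
\begin{enumerate}[(i)]\itemsep0pt
\item Can a penalized method reach the optimal tradeoff between sparsity and error, with no assumption on the data?
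\item Can this be proved for the alternating algorithm used in practice, whose objective is not convex?
\end{enumerate}
That algorithm fails on some input for any penalty weights fixed in advance. We show that both answers are yes if each weight is the square root of an independent exponential variable. With probability $1-e^{-\Omega(k/\eps)}$ over one draw, every iterate of the algorithm of Zou, Hastie and Tibshirani is $O(k/\eps)$-sparse and within $1+\eps$ of PCA. The reason is a general theorem: for any design matrix, and for all responses at once, the randomly weighted lasso matches the ridge regression objective up to a constant factor, using a number of variables proportional to the effective dimension. We also show that one convex program attains the optimal tradeoff in expectation, up to an asymptotic factor $3/2$.
\end{abstract}

\section{Introduction}

A linear auto-encoder compresses the rows of a data matrix $X\in\R^{n\times d}$ to $k$ features with an encoder $H\in\R^{d\times k}$, and rebuilds them with a decoder $G\in\R^{k\times d}$. Following Magdon-Ismail and Boutsidis \cite{MB}, we judge an encoder by how well its best decoder does.

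\begin{definition}[Information Loss]
$\ell(H,X)=\min_G\F{X-XHG}$.
\end{definition}

The least possible loss is $\tau=\F{X-X_k}$, where $X_k$ is the best rank-$k$ approximation of $X$. PCA attains it, but its features can involve all $d$ variables and are hard to interpret. An encoder is \emph{$r$-sparse} if each column has at most $r$ non-zeros. Its \emph{combined sparsity} is its number of non-zero rows. By a reduction to column subset selection, \cite{MB} showed that combined sparsity $\Theta(k/\eps)$ is sufficient, and in the worst case necessary, for loss $(1+\eps)\tau$.

As that paper observes, the established heuristics for sparse PCA come with few guarantees. Among the best known is SPCA, due to Zou, Hastie and Tibshirani \cite{ZHT}. It alternates between $A$ and $H$ to minimize
\begin{equation}\label{eq:spca}
J(A,H)=\F{X-XHA\T}+2\lambda\sum_{i=1}^d w_i\|H_{(i)}\|_p,
\qquad A\T A=I_k,
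\end{equation}
where $H_{(i)}$ is row $i$ of $H$, $p=1$ and every $w_i=1$. (An optional ridge term is treated in Section~\ref{sec:enc}.) The case $p=2$, which targets combined sparsity, is the GL-SPCA method of Bien, Xu and Mahoney \cite{BXM}. We ask whether these methods can be given the guarantee of \cite{MB}.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\underline{\bf Problem: Optimal penalized encoder}\\[4pt]
Choose the weights $w_i$ without seeing the data, so that for any $X$, $k$ and $\eps$, and a suitable $\lambda$, alternating minimization of \eqref{eq:spca} returns an $O(k/\eps)$-sparse $H$ with $\ell(H,X)\le(1+\eps)\tau$.
\end{minipage}}
\end{center}

There are three obstacles. The penalty bounds the size of the loadings, whereas we must bound their number. The error is measured against $\tau$, which can be arbitrarily small compared with $\F X$. Finally, from the second round on, $A$ depends on the weights, so it is not enough to analyze one fixed regression.

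We solve the problem with \emph{Rayleigh weights}: the $w_i$ are independent and $\Pr[w_i>t]=e^{-t^2}$.

\subsection{Notation}

The columns of $X$ are $f_1,\dots,f_d$, its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $V_k=[v_1,\dots,v_k]$ holds its top right singular vectors. We assume $1\le k<\operatorname{rank}(X)$, so that $\tau>0$. We write $\langle B,C\rangle=\tr(B\T C)$, and unmarked vector norms are Euclidean. For $\gamma>0$, the \emph{effective dimension} of ridge regression is
\begin{equation}\label{eq:deff}
d_\gamma=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\gamma}\le k+\frac\tau\gamma .
\end{equation}
For a vector or matrix $U$ with $n$ rows, let $\|U\|_\gamma^2=\F{X\T U}+\gamma\F U$. The weights are Rayleigh everywhere except in Section~\ref{sec:lower}.

\subsection{Outline of Results}

\paragraph{The Randomly Weighted Lasso is Sparse on Every Design.}
With high probability, one draw of the weights serves all responses, with any number of columns. At an explicit penalty, the group lasso selects $O(d_\gamma)$ variables and its value is within a constant factor of the ridge value (Theorem~\ref{thm:uniform}). The bounds involve no logarithm, coherence or condition number.

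\paragraph{A Worst-Case Guarantee for SPCA and GL-SPCA.}
With high probability, every stationary point of \eqref{eq:spca} is $O(k/\eps)$-sparse. Every iterate from the usual PCA start, and every global minimizer, is this sparse and has loss at most $(1+\eps)\tau$ (Theorem~\ref{thm:main}). For $p=2$ the bound is on combined sparsity, and its order is optimal. We know of no earlier relative-error guarantee on arbitrary data for an $\ell_1$-penalized sparse PCA method.

\paragraph{A Near-Optimal Constant from One Convex Program.}
If the first GL-SPCA step selects $s>6k$ variables on average, its expected loss is at most $\bigl(1+\frac{3k}{2(s-6k)}\bigr)\tau$ (Theorem~\ref{thm:constant}). No method can guarantee less than $(1+k/s)\tau$. The same upper bound holds for the convex relaxation of column selection in \cite{BXM}, once it is given Rayleigh weights.

\paragraph{Fixed Weights Fail.}
For any fixed weights there is an input on which every iterate is zero or fully dense. The first step also fails on an open set of inputs (Theorem~\ref{thm:lower}).

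\subsection{Discussion of Related Work}

\paragraph{Column Selection.}
The encoder of \cite{MB} has expected loss at most $\bigl(1+\frac{5k}{r-5k}\bigr)\tau$ with $r$ variables. It rests on \cite{BDM}, where a slower algorithm needs about $2k/\eps$ variables. If the reconstruction may have rank above $k$, then $k/\eps+k-1$ columns suffice \cite{GS}. Sampling about $d_\gamma$ columns, up to logarithms, is a known way to approximate ridge regression \cite{AM}. These methods compute scores or sampling probabilities from the data. Our weights are identically distributed, and the penalty does all of the selection.

\paragraph{Penalized Methods and Their Guarantees.}
Lasso penalties for PCA go back to \cite{JTU,ZHT}. Zhang, Yang and Xue \cite{ZYX} prove convergence results for SPCA, and consistency under a sparse spiked covariance model. Axiotis and Yasuda \cite{AY} analyze repeated group lasso steps, including for column selection, under restricted strong convexity and smoothness. The classical bounds on the size of the lasso support depend on eigenvalue conditions on the design \cite{ZH,BRT}. Sood and Hastie \cite{SH} report data on which the group lasso selects worse columns than the best of a few random subsets, because it keeps adding correlated variables. Theorem~\ref{thm:lower} gives a worst-case form of this behavior.

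\paragraph{Random Weights.}
The randomized lasso is due to Meinshausen and B\"uhlmann \cite{MBu}. They aggregate many draws of bounded weights to recover a true support under a sparse eigenvalue condition. We use one draw, and the data need have no sparse structure. Scaling by exponential variables, to convert a Euclidean norm into a maximum, is a device from sketching \cite{And}.

\paragraph{Techniques.}
Our uniform bounds use the PAC-Bayesian method with Gaussian perturbations \cite{LS,AC,Oli}. The first bound in Lemma~\ref{lem:dual} is akin to the $\ell_1$-quotient property of Gaussian matrices \cite{Woj}. Lemma~\ref{lem:identity} is a leave-one-out identity in the spirit of \cite{Efr,GW}. The reweighted ridge form of the group lasso in Section~\ref{sec:constant} is standard \cite{BJMO}.

\section{Optimal Penalized Linear Encoder}

For fixed $A$, minimizing \eqref{eq:spca} is a penalized regression. We study such regressions first and then deduce the guarantee for encoders. The sharper constant and the lower bounds follow.

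\subsection{The Weighted Group Lasso}

For a response $Y\in\R^{n\times m}$ and $\lambda>0$, consider
\begin{equation}\label{eq:lasso}
\min_{H\in\R^{d\times m}}\ \F{Y-XH}+2\lambda\sum_i w_i\|H_{(i)}\| .
\end{equation}
For $m=1$ this is the weighted lasso. Minimizers exist, and by strict convexity they share one residual $R=Y-XH$. The optimality conditions are
\begin{equation}\label{eq:kkt}
\|f_i\T R\|\le\lambda w_i\ \text{ for all }i,\qquad
f_i\T R=\lambda w_i\frac{H_{(i)}}{\|H_{(i)}\|}\ \text{ if }H_{(i)}\ne0 .
\end{equation}
With $P=\lambda\sum_iw_i\|H_{(i)}\|$, they give $\langle R,XH\rangle=P$, and hence
\begin{equation}\label{eq:energy}
\langle R,Y\rangle=\F R+P .
\end{equation}

\begin{theorem}[Uniform sparsity and accuracy]\label{thm:uniform}
Fix $X$, $\gamma>0$ and $r\ge d_\gamma$. With probability at least $1-3e^{-r}$ over the weights, the following holds simultaneously for all $m\ge1$, all $Y\in\R^{n\times m}$ and all positive
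\[
\Lambda\ge\min_B\left(\F{Y-XB}+\gamma\F B\right).
\]
For $\lambda=\sqrt{\gamma\Lambda/r}$, every minimizer of \eqref{eq:lasso} has at most $10^5r$ non-zero rows, and the minimum value is at most $160\Lambda$.
\end{theorem}

The idea is to count constraints. A fixed vector $g$ violates about $\|g\|^2$ of the constraints $|g_i|<w_i$, if large violations are counted with multiplicity. We show that this remains true, up to constants and an error term, for all $g=X\T u$ at once. A lasso residual satisfies \eqref{eq:kkt}, so the lower estimate forces $X\T R$ to be short. The upper estimate then shows that few constraints are tight.

To define the multiplicity, realize $w_i^2$ as the first point of a rate-one Poisson process $\Pi_i$ on $(0,\infty)$, independently for each $i$. For $g\in\R^d$ let
\[
N(g)=\sum_{i=1}^d\#\{x\in\Pi_i: x\le g_i^2\}.
\]
For fixed $g$, this is a Poisson variable with mean $\|g\|^2$. Since $|g_i+g_i'|/2\le\max(|g_i|,|g'_i|)$, we always have
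\begin{equation}\label{eq:mid}
N\bigl(\tfrac12(g+g')\bigr)\le N(g)+N(g').
\end{equation}
Almost surely $N(g)=O(1+\|g\|^2)$, so the Gaussian averages below are finite.

\begin{lemma}\label{lem:count}
With probability at least $1-3e^{-r}$, every $u\in\R^n$ satisfies
\begin{align}
N(X\T u)&\le5\|u\|_\gamma^2+6r,\label{eq:upper}\\
N(2X\T u)&\ge\tfrac12\|u\|_\gamma^2-\gamma\|u\|^2-27r.\label{eq:lowercount}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi$ be an independent centered Gaussian vector with covariance $(XX\T+\gamma I)^{-1}$, so that $\E\|X\T\xi\|^2=d_\gamma$. Fix $\theta\in\R$ and $\sigma>0$, and put
\[
\phi(z)=\theta N(X\T z)-(e^\theta-1)\|X\T z\|^2 .
\]
The Poisson moment generating function gives $\E_\Pi e^{\phi(z)}=1$ for each $z$. By Fubini's theorem and Markov's inequality, $\E_\xi e^{\phi(\sigma\xi)}\le e^r$ with probability at least $1-e^{-r}$.

The relative entropy of the law of $u+\sigma\xi$ with respect to that of $\sigma\xi$ is $\|u\|_\gamma^2/(2\sigma^2)$. Apply the change of measure inequality $\E_\nu\phi\le\mathrm{KL}(\nu\|\pi)+\log\E_\pi e^\phi$. On the event above it gives, for every $u$,
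\begin{equation}\label{eq:pac}
\theta\,\E_\xi N\bigl(X\T(u+\sigma\xi)\bigr)
\le(e^\theta-1)\bigl(\|X\T u\|^2+\sigma^2d_\gamma\bigr)+\frac{\|u\|_\gamma^2}{2\sigma^2}+r .
\end{equation}
Take a union bound over $(\theta,\sigma)=(1,1)$, $(-1,2)$ and $(1,4)$.

By \eqref{eq:mid}, the symmetry of $\xi$ and the first pair,
\[
N(X\T u)\le2\,\E_\xi N\bigl(X\T(u+\xi)\bigr)\le(2e-1)\|u\|_\gamma^2+2er,
\]
which proves \eqref{eq:upper}. Next use \eqref{eq:mid}, the second pair at $u$, and the third pair at $0$:
\begin{align*}
N(2X\T u)&\ge\E_\xi N\bigl(X\T(u+2\xi)\bigr)-\E_\xi N(4X\T\xi)\\
&\ge(1-e^{-1})\bigl(\|X\T u\|^2+4d_\gamma\bigr)-\tfrac18\|u\|_\gamma^2-16(e-1)d_\gamma-2r\\
&\ge\tfrac58\|X\T u\|^2-\tfrac18\|u\|_\gamma^2-25d_\gamma-2r .
\end{align*}
Substituting $\|X\T u\|^2=\|u\|_\gamma^2-\gamma\|u\|^2$ and $d_\gamma\le r$ proves \eqref{eq:lowercount}.
\end{proof}

Repeating this argument for $n\times m$ matrices would cost $md_\gamma$ in place of $d_\gamma$, and would lead to combined sparsity $k^2/\eps$. The next lemma avoids the loss by averaging the vector estimates at two scales.

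\begin{lemma}\label{lem:dual}
Assume \eqref{eq:upper} and \eqref{eq:lowercount} hold for all $u$. Let $U\in\R^{n\times m}$ satisfy $\|f_i\T U\|\le w_i$ for all $i$, and put $Q=\|U\|_\gamma^2$. Then
\[
Q\le4\gamma\F U+75^2r
\qquad\text{and}\qquad
\#\{i:\|f_i\T U\|=w_i\}\le16Q+20r .
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be a standard Gaussian vector in $\R^m$, and let $\psi(t)=\Pr[|\zeta_1|\ge t]$. With the Poisson processes held fixed, define
\[
\bar N(c)=\E_\zeta N(cX\T U\zeta)
=\sum_{i:\,f_i\T U\ne0}\ \sum_{x\in\Pi_i}\psi\left(\frac{\sqrt x}{c\,\|f_i\T U\|}\right).
\]
Averaging \eqref{eq:upper} at $u=U\zeta$ and \eqref{eq:lowercount} at $u=U\zeta/8$ gives
\[
\bar N(1)\le5Q+6r,\qquad
\bar N(1/4)\ge\frac Q{128}-\frac{\gamma\F U}{64}-27r .
\]
The function $e^{t^2/2}\psi(t)=\sqrt{2/\pi}\int_0^\infty e^{-ty-y^2/2}dy$ is decreasing. So $\psi(4t)\le e^{-15/2}\psi(t)\le\psi(t)/1800$ for $t\ge1$. Every ratio $\sqrt x/\|f_i\T U\|$ is at least $1$ by hypothesis. Therefore $\bar N(1/4)\le\bar N(1)/1800$, and
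\[
\frac Q{200}\le\frac Q{128}-\frac Q{360}\le\frac{\gamma\F U}{64}+28r .
\]
This implies the first bound. Each index with $\|f_i\T U\|=w_i$ contributes at least $\psi(1)>5/16$ to $\bar N(1)$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Work on the event of Lemma~\ref{lem:count}, which does not involve $Y$ or $\Lambda$. By \eqref{eq:kkt}, Lemma~\ref{lem:dual} applies to $U=R/\lambda$. Let $B$ be the ridge minimizer. By \eqref{eq:energy} and Cauchy--Schwarz,
\[
\F R+P=\langle R,Y-XB\rangle+\langle X\T R,B\rangle
\le\sqrt{\Lambda/\gamma}\,\|R\|_\gamma=\Lambda\sqrt{Q/r}.
\]
Hence $\gamma\F U=r\F R/\Lambda\le\sqrt{Qr}$. Lemma~\ref{lem:dual} now gives $Q\le4\sqrt{Qr}+75^2r$, so $\sqrt{Q/r}\le79$.

The minimum value is $\F R+2P\le158\Lambda$. By \eqref{eq:kkt}, each non-zero row has a tight constraint. There are thus at most $(16\cdot79^2+20)r<10^5r$ such rows.
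\end{proof}

\subsection{Sparse Linear Encoders from the Lasso}\label{sec:enc}

The algorithm below is the alternating scheme of \cite{ZHT} for $p=1$ and of \cite{BXM} for $p=2$, with step 1 added.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\underline{\bf Randomly Weighted SPCA Algorithm}\\[4pt]
{\bf Inputs:} $X$; rank $k$; penalty $\lambda$; $p\in\{1,2\}$.\\
{\bf Output:} encoder $H\in\R^{d\times k}$.
\begin{enumerate}[1:]\itemsep0pt
\item Draw Rayleigh weights $w_1,\dots,w_d$, once.
\item Set $A=V_k$.
\item Let $H$ minimize the convex function $J(A,\cdot)$.
\item Let $A$ minimize $J(\cdot,H)$, keeping the old $A$ if it does so. (A polar factor of $X\T XH$ is a minimizer.)
\item Repeat steps 3 and 4 any number of times, and return $H$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Penalized Sparse Encoder]\label{thm:main}
Let $r>k$ and $\gamma=\tau/(r-k)$. Set $\lambda=\gamma/\sqrt r$ if $p=1$, and $\lambda=\gamma\sqrt{k/r}$ if $p=2$. With probability at least $1-3e^{-r}$, both of the following hold.
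\begin{enumerate}[(i)]
\item For every $A$ with $A\T A=I_k$, every minimizer $H$ of $J(A,\cdot)$ is $10^5r$-sparse, has combined sparsity at most $10^5r$ if $p=2$, and satisfies
\[
\ell(H,X)\le J(A,H)\le\F{X-XAA\T}+\frac{160k}{r-k}\,\tau .
\]
In particular, every stationary point of \eqref{eq:spca} has this sparsity.
\item Every iterate of the algorithm, every limit point of the iterates and every global minimizer of \eqref{eq:spca} has this sparsity and satisfies
\[
\ell(H,X)\le\left(1+\frac{160k}{r-k}\right)\F{X-X_k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:deff}, $d_\gamma\le r$, so Theorem~\ref{thm:uniform} applies. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
\F{X-XHA\T}=\F{X-XAA\T}+\F{XA-XH}.
\end{equation}
For $p=2$, minimizing over $H$ is therefore \eqref{eq:lasso} with $Y=XA$. The choice $B=A$ shows that $\Lambda=k\gamma$ is admissible. For $p=1$, the problem splits into $k$ copies of \eqref{eq:lasso}, with responses $Xa$ for the columns $a$ of $A$. In each copy $\Lambda=\gamma$ is admissible. In both cases $\lambda=\sqrt{\gamma\Lambda/r}$, and the total value is at most $160k\gamma$. At a stationary point, $H$ minimizes $J(A,\cdot)$ by convexity. This proves (i).

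For $A=V_k$, part (i) gives $J\le\tau+160k\gamma$. Later steps do not increase $J$, and a global minimizer has no larger value. The sparsity bound and the bound on $J$ are closed conditions, so they pass to limit points. This proves (ii).
\end{proof}

\paragraph{Comments.}
\begin{enumerate}[1.]
\item For $0<\eps\le1$, the choice $r=k+160k/\eps$ solves the problem in the introduction. The penalty depends on the data only through $\tau$. By part (i), an approximate SVD can replace $V_k$ in step 2, at the cost of its own excess error.

\item {\bf One draw covers the regularization path.} Write $\lambda_r$ for the penalty in the theorem and fix an integer $r_0>k$. By a union bound, the events for all integers $r>r_0$ hold together with probability at least $1-2e^{-r_0}$. Since $\lambda_{r-1}^2\le6\lambda_r^2$, any $\lambda\in[\lambda_r,\lambda_{r-1}]$ is covered by enlarging $\Lambda$ by a factor of at most $6$. The sparsity bound is unchanged and the bound on the excess loss grows by that factor. So $\lambda\le\lambda_{r_0}$ may be tuned after the weights are seen.

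\item {\bf The ridge term.} The objectives in \cite{ZHT,BXM} allow an extra term $\eta\F H$. To include it, append $\sqrt\eta I_d$ below $X$ and zeros below $Y$. If $\eta\le\gamma\min(1,r/d)$, the effective dimension is then at most $2r$, and $2\Lambda$ is admissible. The theorem holds with the same $\lambda$, and with $10^5$ and $160$ doubled.
\end{enumerate}

\subsection{A Near-Optimal Constant}\label{sec:constant}

The constants above are large, and we have not tried to reduce them. For the first step with $p=2$, a different argument comes close to the best possible constant.

\begin{theorem}[Convex Sparse Encoder]\label{thm:constant}
Let $A=V_k$ or $A=I_d$, and let $\lambda>0$. Let $H$ solve \eqref{eq:lasso} with $Y=XA$, and let $s$ be its expected number of non-zero rows. If $s>6k$, then
\[
\E\F{X-XHA\T}\le\left(1+\frac{3k}{2(s-6k)}\right)\F{X-X_k}.
\]
\end{theorem}

\paragraph{Comments.}
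\begin{enumerate}[1.]
\item For $A=V_k$ this bounds $\E\,\ell(H,X)$. Thus $6k+3k/(2\eps)$ variables suffice on average, against $5k+5k/\eps$ in \cite{MB} and about $2k/\eps$ in \cite{BDM}. Those two counts hold surely, while ours is an expectation.

\item For $A=I_d$, the program is the convex relaxation of column selection in \cite{BXM}, in penalized form and with random weights. It needs neither an SVD nor a value of $k$, and the bound holds for each $k<s/6$.

\item Any target $r>6k$ can be met. The law of $\lambda w$ is continuous in total variation, so $s$ is continuous in $\lambda$, and $s\to0$ as $\lambda\to\infty$. Either some $\lambda$ gives $s=r$, or $s<r$ for all $\lambda$. In the second case a small $\lambda$ makes $\E\F R$ as small as we like.
\end{enumerate}

The proof uses two lemmas that hold for any fixed $Y$. Write $g_i=\|f_i\T R\|$, and discard the zero columns of $X$.

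\begin{lemma}\label{lem:identity}
$\lambda^2s=\E\sum_ig_i^2$.
\end{lemma}

\begin{proof}
Condition on all weights except $w_i$. Let $R^0$ be the optimal residual when row $i$ is forced to be zero, and put $t=\|f_i\T R^0\|/\lambda$. This does not depend on $w_i$.

If $w_i>t$, the restricted solution satisfies \eqref{eq:kkt}. Then $R=R^0$ and $g_i=\lambda t<\lambda w_i$, so $H_{(i)}=0$. If $w_i<t$, a minimizer with $H_{(i)}=0$ would have residual $R^0$ and violate \eqref{eq:kkt}. Then $H_{(i)}\ne0$ and $g_i=\lambda w_i$. So, conditionally,
\[
\E g_i^2/\lambda^2=\E\min(w_i^2,t^2)=1-e^{-t^2}=\Pr[H_{(i)}\ne0].
\]
Average over the other weights and sum over $i$.
\end{proof}

Define
\[
\mu_i=\frac{\|H_{(i)}\|}{\lambda w_i},\qquad
K_\mu=I+\sum_i\mu_if_if_i\T,\qquad
M=X\T K_\mu^{-1}X .
\]
By \eqref{eq:kkt}, $H_{(i)}=\mu_if_i\T R$, and so $R=K_\mu^{-1}Y$. Also $0\preceq M\preceq X\T X$.

\begin{lemma}\label{lem:penalty}
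$\E P\ge\lambda^2s^2/(6\,\E\tr M)$.
\end{lemma}

\begin{proof}
Let $L(w)$ be the minimum value of \eqref{eq:lasso}. For any weights $w'$ and any $\mu'\ge0$,
\begin{equation}\label{eq:var}
L(w')\le\tr(Y\T K_{\mu'}^{-1}Y)+\lambda^2\sum_j(w'_j)^2\mu'_j .
\end{equation}
To see this, put $R'=K_{\mu'}^{-1}Y$ and try the matrix with rows $\mu'_jf_j\T R'$. Its residual is $R'$, and $2\lambda w'_j\|f_j\T R'\|\le\|f_j\T R'\|^2+\lambda^2(w_j')^2$. By \eqref{eq:energy}, equality holds in \eqref{eq:var} at $(w,\mu)$.

Condition on all weights except $w_i$, and let $L_i(u)$ be the minimum value when weight $i$ equals $u$. Let $0<u<g_i/\lambda$, so that $u<w_i$. Use \eqref{eq:var} with $\mu'=\mu+\nu e_i$, where $1+\nu M_{ii}=g_i/(\lambda u)$. The Sherman--Morrison formula gives
\[
L_i(w_i)-L_i(u)\ge\frac{\nu g_i^2}{1+\nu M_{ii}}-\lambda^2u^2\nu=\frac{(g_i-\lambda u)^2}{M_{ii}} .
\]
The function $L_i$ is a minimum of non-decreasing affine functions, so it is concave and non-decreasing. Therefore
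\[
\int_0^{w_i}t^2L_i'(t)\,dt=\int_0^{w_i}2u\bigl(L_i(w_i)-L_i(u)\bigr)du
\ge\int_0^{g_i/\lambda}\frac{2u(g_i-\lambda u)^2}{M_{ii}}du=\frac{g_i^4}{6\lambda^2M_{ii}} .
\]
The number $2\lambda\|H_{(i)}\|$ is a supergradient of $L_i$ at $w_i$, so it equals $L_i'(w_i)$ almost surely. (With \eqref{eq:kkt}, this also shows that $H$ is almost surely unique.) Since $w_i$ has density $2te^{-t^2}$, the left side has expectation
\[
\int_0^\infty t^2L_i'(t)e^{-t^2}dt=\tfrac12\E[w_iL_i'(w_i)]=\E\bigl[\lambda w_i\|H_{(i)}\|\bigr].
\]
Average over the other weights, sum over $i$, and apply Cauchy--Schwarz:
\[
\E P\ge\frac1{6\lambda^2}\,\E\sum_i\frac{g_i^4}{M_{ii}}\ge\frac{(\E\sum_ig_i^2)^2}{6\lambda^2\,\E\tr M}.
\]
Lemma~\ref{lem:identity} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $D=\tr(V_k\T MV_k)$ and $\delta=\E D$. We have $X\T R=MA$, and $AA\T-V_kV_k\T$ is an orthogonal projection. Hence
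\[
\sum_ig_i^2=\F{MA}\ge\F{MV_k}\ge D^2/k .
\]
By Lemma~\ref{lem:identity} and Jensen's inequality, $\lambda^2s\ge\delta^2/k$. From $M\preceq X\T X$ we get $\tr M\le D+\tau$. With $c=s/(6k)>1$, Lemma~\ref{lem:penalty} therefore gives
\[
\E P\ge\frac{c\,\delta^2}{\tau+\delta}.
\]
By \eqref{eq:energy}, and $M\preceq X\T X$ again,
\[
\F R+P=\tr(A\T MA)\le D+\F{X(AA\T-V_kV_k\T)} .
\]
Adding $\F{X-XAA\T}$ and using \eqref{eq:pyth} yields $\F{X-XHA\T}\le\tau+D-P$. The expected excess over $\tau$ is thus at most
\[
\delta-\frac{c\,\delta^2}{\tau+\delta}
=\frac{\tau\delta-(c-1)\delta^2}{\tau+\delta}
\le\frac{\tau}{4(c-1)}=\frac{3k\tau}{2(s-6k)}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

We first check that the lower bound on combined sparsity in \cite{BDM,MB} extends to random supports. Let $X\T X$ be block diagonal, with $k$ blocks $\alpha I+\mathbf 1\mathbf 1\T$ of size $d/k$. Then $\tau=\alpha(d-k)$. Projecting onto $t$ columns of a block leaves error $\alpha(d/k-t)\bigl(1+\frac1{t+\alpha}\bigr)$ in that block, and this is convex in $t$. By Jensen's inequality, any random encoder with expected combined sparsity $s$ has
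\[
\E\,\ell(H,X)\ge\frac{d-s}{d-k}\left(1+\frac k{s+k\alpha}\right)\tau .
\]
The factor tends to $1+k/s$ as $d\to\infty$ and $\alpha\to0$. So Theorem~\ref{thm:main} has the optimal order for $p=2$, and the $3/2$ in Theorem~\ref{thm:constant} cannot be lowered below $1$.

We now show that weights chosen without seeing the data must be random. The next theorem includes the standard choice $w_i=1$.

\begin{theorem}[Fixed weights fail]\label{thm:lower}
Fix any $w\in(0,\infty)^d$, and let $k=1$.
\begin{enumerate}[(i)]
\item There is an $X$ on which, for every $\lambda>0$, every iterate of the algorithm with these weights either has $d$ non-zeros or has loss greater than $d\tau$.
\item For each integer $1\le r\le d/4$ there is a non-empty open set of matrices $X\in\R^{d\times d}$ with the following property. For every $\lambda>0$, either the first iterate has at least $r$ non-zeros, or every encoder on its support has loss greater than $\frac d{12r}\tau$.
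\end{enumerate}
\end{theorem}

\begin{proof}
Let $w_T$ denote $w$ with the entries outside $T$ set to zero. Replacing $h_T$ by its orthogonal projection onto $w_T$ does not increase the penalty, because $\sum_{i\in T}w_i|h_i|$ becomes $|w_T\T h|$.

(i) Let $v=w/\|w\|$ and $X\T X=I+d^2vv\T$. If $h$ is not a multiple of $v$, projecting it onto $v$ strictly decreases $\|X(v-h)\|$. So step 3 returns a multiple of $v$, and step 4 returns $\pm v$. This repeats in every round. Each iterate is therefore fully dense or zero. The zero encoder has loss $d^2+d$, while $\tau=d-1$.

(ii) Let $T$ index the $r$ smallest weights. Put $a=w_T/\|w_T\|$, $b=w_{T^c}/\|w_{T^c}\|$, $\alpha=\sqrt{2r/d}$ and $\beta=\sqrt{1-\alpha^2}$. Let $v=\alpha a+\beta b$ and $v'=\beta a-\alpha b$, and choose $X$ with
\[
X\T X=d\,vv\T+v'(v')\T+\tfrac1d(I-aa\T-bb\T).
\]
Then $v_1=v$ and $\tau<2$. The error of projecting $X$ onto its columns in $T$ is at least the error of projecting $Xv$, which is
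\[
\min_c\ \bigl(d(1-c\alpha)^2+c^2\beta^2\bigr)=\frac{d\beta^2}{d\alpha^2+\beta^2}\ge\frac d{6r}>\frac d{12r}\,\tau .
\]

Let $h(\lambda)$ be the first iterate. As in (i), it lies in the span of $a$ and $b$, so it is zero or has at least $r$ non-zeros. We have $\alpha/\|w_T\|>\beta/\|w_{T^c}\|$, because
\[
\frac{\alpha^2}{\beta^2}>\frac r{d-r}\ge\frac{\|w_T\|^2}{\|w_{T^c}\|^2}.
\]
By \eqref{eq:kkt}, $h(\lambda)=0$ exactly when $\lambda\ge\lambda_*=d\alpha/\|w_T\|$, and for such $\lambda$ the constraints outside $T$ are strict. By continuity they remain strict on $[\lambda',2\lambda_*]$ for some $0<\lambda'<\lambda_*$. On $[0,\lambda']$, the vector $h(\lambda)$ has at least $r$ non-zeros.

The matrix $X$ is invertible and its top singular value is simple. So $v_1$ (with a choice of sign) and the projection error are continuous near $X$, and $h$ is jointly continuous in the matrix and $\lambda$. By compactness, the properties on the two intervals persist in a neighborhood of $X$. So do the strict bound on the projection error and the fact that $h=0$ for $\lambda\ge2\lambda_*$. In that neighborhood, an $h(\lambda)$ with fewer than $r$ non-zeros is supported in $T$, and the claim follows.
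\end{proof}

\section{Discussion}

Penalized sparse PCA can have the same worst-case guarantee as column selection, up to constants. The only change needed is one random weight per variable. Because Theorem~\ref{thm:uniform} covers all responses at once, it can also be applied to other procedures that call the lasso adaptively on a fixed design.

Our results concern exact minimizers of the convex steps, and we claim no gain in running time over column selection. A stationary point reached from a poor start is sparse, but we do not claim that it is accurate. We report no experiments. It remains open whether the later iterates obey constants close to those of Theorem~\ref{thm:constant}, and whether refitting on the selected variables lowers $3/2$ to $1$.

\end{document}
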